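\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[onehalfspacing]{setspace}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newcommand{\bo}[1]{\boldsymbol{\mathbf{#1}}}
\newcommand{\toP}{\overset{P}{\longrightarrow}}
\newcommand{\toD}{\overset{D}{\longrightarrow}}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vect}{vec}

\begin{document}

\title{A short proof of the null limit theorem for point-process
autocorrelations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article gives a short proof of Gervini's theorem on the null
distribution of binned autocorrelations for time series of log-Gaussian Cox
processes. When the bin counts are written as relative deviations from their
means, the linear terms in the statistic cancel and a single average of lagged
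products remains. The normal limit of this average follows from a one-step
recursion for its characteristic function. No central limit theorem is
invoked, and no long-run covariance or Jacobian matrix has to be computed.
The argument needs only second moments, and shows that the block-matrix
expression in the theorem is the Kronecker square of the covariance matrix of
the relative deviations.

\emph{Key Words:} Characteristic function; Cox process; Kronecker product;
white noise

\emph{MSC classification: 62M10, 60F05}
\end{abstract}

\section{Introduction}

Event data are often collected as a sequence of point patterns, one for each
day or week. Log-Gaussian Cox processes are a standard model for the
individual patterns (M\o ller and Waagepetersen, 2004, ch.~5), and a basic
question about the sequence is whether its terms are serially dependent. To
answer it, Gervini (2025) defined autocorrelations $\hat\rho_k$ from bin
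counts, adapting a definition used for functional time series (Mestre et al.,
2021). Trend and seasonality have since been studied in the same framework
(Gervini and Kopischke, 2026).

The main result of Gervini (2025), Theorem 3 of that paper, gives the limit
law of $n\hat\rho_k^2$ in the absence of serial correlation. The limit is a
Gaussian quadratic form with matrix $\bo B\bo\Omega\bo B^T$. Here $\bo\Omega$
is the joint long-run covariance matrix of the counts and their uncentered
lagged products, and $\bo B$ is the Jacobian of a matrix of log-ratios. This is
the form produced by a joint central limit theorem for dependent vectors
followed by the multivariate delta method. We know of no proof other than the
original one, which is in a supplement that we were unable to consult. Our
comparisons therefore refer to the derivation that the statement displays.

The proof given here centers the counts before any limit is taken. The sample
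means then drop out, so their joint distribution with the lagged products is
never needed. What remains is a sample autocovariance matrix of independent
vectors. Its limit law is classical (Chitturi, 1976; see also Sarantsev,
2022), as is the fact that second moments suffice for sample autocorrelations
(Anderson and Walker, 1964). It could be obtained from the central limit
theorem for $m$-dependent variables (Hoeffding and Robbins, 1948), but after
centering a direct proof takes only a few lines. That proof borrows two
familiar devices: adding one summand at a time, as in the Lindeberg--L\'evy
approach to martingales (see Billingsley, 1961), and deleting the summands on
which the new one depends (Stein, 1972; Tikhomirov, 1980). Our contribution
is the resulting short derivation of Gervini's theorem, together with the
simpler form of its limit.

We first describe the model (Section \ref{sec:background}), then state the
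results (Section \ref{sec:results}), derive the null distribution (Section
\ref{sec:proofs}), and close with some comments (Section
\ref{sec:discussion}).

\section{Background on Cox processes and bin counts\label{sec:background}}

Let $X_1,X_2,\ldots$ be point processes on a bounded region $R$ of the line or
the plane, with latent intensities $\Lambda_t(s)=\exp\{G_t(s)\}$. As usual,
the random fields are taken to be jointly measurable, so that they can be
integrated. The assumptions are those of Gervini (2025):

\begin{description}
\item[A1] Given all the intensities, the $X_t$ are independent Poisson
processes with respective intensities $\Lambda_t$. The field $\{G_t(s)\}$ is
Gaussian and stationary in $t$, with $E\{G_t(s)\}=\mu(s)$ and
$\cov\{G_t(s),G_{t+k}(s')\}=\gamma_k(s,s')$.

\item[A2] The function $\mu$ and each $\gamma_k$ are bounded, and
$\|\gamma_k\|_\infty\to0$ as $k\to+\infty$.
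\end{description}

Split $R$ into bins $R_1,\ldots,R_d$ of positive measure $|R_j|$, and let
$\bo Y_t$ and $\bo M_t$ be the vectors with entries $Y_{tj}=\#(X_t\cap R_j)$
and $M_{tj}=\int_{R_j}\Lambda_t(s)\,ds$. Given the intensities, the $Y_{tj}$
are independent Poisson variables with means $M_{tj}$. By Jensen's inequality,
\[
E(M_{tj}^p)\le|R_j|^{p-1}\int_{R_j}E\{e^{pG_t(s)}\}\,ds
\le|R_j|^p\exp\bigl(p\|\mu\|_\infty+\tfrac12p^2\|\gamma_0\|_\infty\bigr),
\qquad p\ge1.
\]
Poisson moments are polynomials in the mean, so the counts also have finite
moments of all orders.

Let $\bo\nu=E(\bo M_t)$ and $\bo C_k=E(\bo M_t\bo M_{t+k}^T)$. Their entries
\[
\nu_j=\int_{R_j}E\{\Lambda_t(s)\}\,ds,\qquad
C_{k,jl}=\iint_{R_j\times R_l}E\{\Lambda_t(s)\Lambda_{t+k}(s')\}\,ds\,ds'
\]
are positive, and we let $\bo\Gamma_k$ be the matrix with entries
$\log\{C_{k,jl}/(\nu_j\nu_l)\}$. Conditioning on the intensities gives
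\begin{equation}
E(\bo Y_t)=\bo\nu,\qquad E(\bo Y_t\bo Y_t^T)=\bo C_0+\diag(\bo\nu).
\label{eq:moments}
\end{equation}
In particular, $\cov(\bo Y_t)=\cov(\bo M_t)+\diag(\bo\nu)$ is positive
definite.

\section{Limits of binned autocorrelations\label{sec:results}}

Gervini's estimators are $\hat{\bo\nu}=n^{-1}\sum_{t=1}^n\bo Y_t$,
\[
\hat{\bo C}_0=\frac1n\sum_{t=1}^n\bo Y_t\bo Y_t^T-\diag(\hat{\bo\nu}),\qquad
\hat{\bo C}_k=\frac1{n-k}\sum_{t=1}^{n-k}\bo Y_t\bo Y_{t+k}^T\quad(k\ge1),
\]
and
\[
\hat\Gamma_{k,jl}=\log\frac{\hat C_{k,jl}}{\hat\nu_j\hat\nu_l},\qquad
\hat\rho_k=\frac{\|\hat{\bo\Gamma}_k\|_F}{\tr\hat{\bo\Gamma}_0},
\]
where $\|\cdot\|_F$ is the Frobenius norm. An undefined logarithm may be given
any value, since this occurs with probability tending to zero. A ratio with a
zero trace in the denominator is read as $+\infty$. All limits are taken as
$n\to\infty$ with $k$ and $d$ fixed.

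For completeness we begin with the consistency results (Gervini, 2025,
Theorems 1 and 2). They are proved in the Supplementary Material at the end
of this article, and are not used for the null distribution.

\begin{theorem}
\label{thm:consistency}
Suppose A1 and A2 hold, and let $k\ge0$. Then:
\begin{enumerate}
\item $\hat{\bo\nu}\toP\bo\nu$, $\hat{\bo C}_k\toP\bo C_k$ and
$\hat{\bo\Gamma}_k\toP\bo\Gamma_k$, where $\bo\Gamma_k=\bo O$ if
$\gamma_k\equiv0$;
\item $\hat\rho_k\toP\|\bo\Gamma_k\|_F/\tr\bo\Gamma_0$, provided
$\tr\bo\Gamma_0\ne0$.
\end{enumerate}
\end{theorem}

The null distribution rests on the next result, which makes no Poisson or
Gaussian assumption. We write $\vect$ for the operator that stacks the columns
of a matrix, $\otimes$ for the Kronecker product and $\bo1_d$ for the vector
of ones, and we set
\[
\bo D=\diag(\nu_1^{-1},\ldots,\nu_d^{-1}),\qquad
\bo\Omega_{11}=\cov(\bo Y_t),\qquad
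\bo\Sigma=\bo D\bo\Omega_{11}\bo D.
\]

\begin{theorem}
\label{thm:iid}
Let the $\bo Y_t$ be any independent identically distributed (i.i.d.)\ vectors
with finite second moments, whose mean $\bo\nu$ has positive entries. Then,
for each $k\ge1$,
\[
\sqrt n\,\vect\hat{\bo\Gamma}_k\toD N(\bo0,\bo\Sigma\otimes\bo\Sigma).
\]
\end{theorem}

From it we obtain Gervini's main theorem. Only the last assertion below is an
addition to the original statement.

\begin{theorem}
\label{thm:main}
Suppose A1 and A2 hold and $\gamma_h\equiv0$ for every $h\ne0$. Then, for each
$k\ge1$,
\begin{equation}
n\hat\rho_k^2\toD
\frac{\bo Z^T\bo B\bo\Omega\bo B^T\bo Z}{(\tr\bo\Gamma_0)^2},
\qquad\bo Z\sim N(\bo0,\bo I_{d^2}),
\label{eq:main}
\end{equation}
where
\[
\bo B=[\bo B_1,\bo B_2],\qquad
\bo\Omega=\begin{bmatrix}\bo\Omega_{11}&\bo\Omega_{12}\\
\bo\Omega_{12}^T&\bo\Omega_{22}\end{bmatrix},
\]
with $\bo B_1=-\bo1_d\otimes\bo D-\bo D\otimes\bo1_d$,
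$\bo B_2=\bo D\otimes\bo D$ and
\begin{align*}
\bo\Omega_{12}&=\bo\nu^T\otimes\bo\Omega_{11}+\bo\Omega_{11}\otimes\bo\nu^T,\\
\bo\Omega_{22}&=\bo\Omega_{11}\otimes\bo\Omega_{11}
+\bo\Omega_{11}\otimes\bo\nu\bo\nu^T+\bo\nu\bo\nu^T\otimes\bo\Omega_{11}\\
&\quad+(\bo\nu\otimes\bo I_d)\bo\Omega_{11}(\bo I_d\otimes\bo\nu^T)
+(\bo I_d\otimes\bo\nu)\bo\Omega_{11}(\bo\nu^T\otimes\bo I_d).
\end{align*}
Moreover, $\bo B\bo\Omega\bo B^T=\bo\Sigma\otimes\bo\Sigma$.
\end{theorem}

Since $\Gamma_{0,jj}=\log\{1+\var(M_{tj})/\nu_j^2\}$, the denominator in
(\ref{eq:main}) is positive unless $\bo M_t$ is nonrandom. The assumptions
allow that degenerate case, and the proof covers it: (\ref{eq:main}) then says
that $n\hat\rho_k^2\to+\infty$ in probability.

\section{Derivation of the null distribution\label{sec:proofs}}

\subsection{Proof of Theorem \ref{thm:iid}}

The relative deviations $\bo W_t=\bo D\bo Y_t-\bo1_d$ are i.i.d.\ with mean
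zero and covariance matrix $\bo\Sigma$. Let $m=n-k$ and
$\bo S=m^{-1}\sum_{t=1}^m\bo W_t\bo W_{t+k}^T$. As $m/n\to1$, it suffices to
show that
\begin{gather}
\sqrt m\,\vect\bo S\toD N(\bo0,\bo\Sigma\otimes\bo\Sigma),\label{eq:clt}\\
\hat{\bo\Gamma}_k=\bo S+O_P(1/n).\label{eq:cancel}
\end{gather}

\emph{Proof of (\ref{eq:clt}).} Fix $\bo a\in\mathbb R^{d^2}$. Let
$\xi_t=\bo a^T\vect(\bo W_t\bo W_{t+k}^T)=\bo a^T(\bo W_{t+k}\otimes\bo W_t)$
for $t\ge1$, and $\xi_t=0$ for $t\le0$. The two factors are independent, so
$\sigma^2:=E(\xi_1^2)=\bo a^T(\bo\Sigma\otimes\bo\Sigma)\bo a$. Put
\[
\theta=m^{-1/2},\qquad q=1-\tfrac12\theta^2\sigma^2,\qquad
U_t=e^{i\theta(\xi_1+\cdots+\xi_t)},\qquad U_0=1.
\]
For every $t\ge1$,
\[
E(U_{t-1}\xi_t)=0\qquad\text{and}\qquad
E\{U_{t-1}e^{-i\theta\xi_{t-k}}(\xi_t^2-\sigma^2)\}=0.
\]
The first equality holds because $\xi_t$ is linear in $\bo W_{t+k}$, which is
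centered and independent of $(U_{t-1},\bo W_t)$. The second holds because no
earlier summand except $\xi_{t-k}$ involves $\bo W_t$ or $\bo W_{t+k}$, so
that $U_{t-1}e^{-i\theta\xi_{t-k}}$ is independent of $\xi_t$. Together they
give
\begin{align*}
E(U_t)-qE(U_{t-1})
&=E\{U_{t-1}(e^{i\theta\xi_t}-1-i\theta\xi_t+\tfrac12\theta^2\xi_t^2)\}\\
&\quad-\tfrac12\theta^2
E\{U_{t-1}(1-e^{-i\theta\xi_{t-k}})(\xi_t^2-\sigma^2)\}.
\end{align*}
By the Taylor bounds $|e^{ix}-1-ix+\frac12x^2|\le x^2\min(1,|x|)$ and
$|1-e^{-ix}|\le2\min(1,|x|)$, the right side has modulus at most
$\varepsilon_m/m$, where
\[
\varepsilon_m=E\bigl\{\min(1,|\theta\xi_1|)\,
(\xi_1^2+|\xi_{k+1}^2-\sigma^2|)\bigr\}\longrightarrow0
\]
by dominated convergence. For large $m$ we have $|q|\le1$, and iterating over
$t=1,\ldots,m$ gives $|E(U_m)-q^m|\le\varepsilon_m$. Hence
$E(U_m)\to e^{-\sigma^2/2}$. Since $E(U_m)$ is the characteristic function of
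$\sqrt m\,\vect\bo S$ at $\bo a$, L\'evy's continuity theorem yields
(\ref{eq:clt}).

\medskip
\emph{Proof of (\ref{eq:cancel}).} Let $\bar{\bo W}$, $\bar{\bo W}'$ and
$\bar{\bo W}''$ be the averages of all $n$, the first $m$ and the last $m$ of
the $\bo W_t$. Substituting $Y_{tj}=\nu_j(1+W_{tj})$ in the definition of
$\hat{\bo\Gamma}_k$ gives
\[
\hat\Gamma_{k,jl}=\log(1+\bar W'_j+\bar W''_l+S_{jl})
-\log(1+\bar W_j)-\log(1+\bar W_l).
\]
The three averages are $O_P(n^{-1/2})$ by Chebyshev's inequality, and so is
$\bo S$ by (\ref{eq:clt}). Thus the logarithms are defined with probability
tending to one, and $\log(1+x)=x+O(x^2)$ gives
\[
\hat\Gamma_{k,jl}=S_{jl}+(\bar W'_j-\bar W_j)+(\bar W''_l-\bar W_l)+O_P(1/n).
\]
Each of $\bar{\bo W}'-\bar{\bo W}$ and $\bar{\bo W}''-\bar{\bo W}$ equals
$m^{-1}\sum_t(\bar{\bo W}-\bo W_t)$, summed over its $k$ omitted indices, and
so is $O_P(1/n)$. This proves (\ref{eq:cancel}).\hfill$\square$

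\subsection{Proof of Theorem \ref{thm:main}}

The fields $G_t$ are jointly Gaussian, stationary and mutually uncorrelated,
hence i.i.d. The $\bo M_t$ are then i.i.d., and by A1 so are the $\bo Y_t$.
Theorem \ref{thm:iid} applies, and its limit has the law of
$(\bo\Sigma\otimes\bo\Sigma)^{1/2}\bo Z$. Therefore
\[
n\|\hat{\bo\Gamma}_k\|_F^2\toD Q:=\bo Z^T(\bo\Sigma\otimes\bo\Sigma)\bo Z,
\]
and $Q>0$ almost surely because $\bo\Sigma$ is positive definite. The law of
large numbers and (\ref{eq:moments}) give
$\tr\hat{\bo\Gamma}_0\toP\tr\bo\Gamma_0$. The map $(x,y)\mapsto x/y^2$ into
$[0,+\infty]$ is continuous wherever $x>0$, so
$n\hat\rho_k^2\toD Q/(\tr\bo\Gamma_0)^2$.

It remains to match this limit with the expression in (\ref{eq:main}). Let
$\bo K=\bo\nu\otimes\bo I_d+\bo I_d\otimes\bo\nu$. By the mixed-product rule
for Kronecker products, $\bo\Omega_{12}=\bo\Omega_{11}\bo K^T$, and the last
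four terms of $\bo\Omega_{22}$ are the expansion of
$\bo K\bo\Omega_{11}\bo K^T$. That is,
\begin{equation}
\bo\Omega=\begin{bmatrix}\bo I_d\\ \bo K\end{bmatrix}\bo\Omega_{11}
\begin{bmatrix}\bo I_d\\ \bo K\end{bmatrix}^T
+\begin{bmatrix}\bo O&\bo O\\
\bo O&\bo\Omega_{11}\otimes\bo\Omega_{11}\end{bmatrix}.
\label{eq:split}
\end{equation}
Since $\bo D\bo\nu=\bo1_d$, we have $\bo B_1+\bo B_2\bo K=\bo O$. So $\bo B$
annihilates the first term, and
$\bo B\bo\Omega\bo B^T=\bo B_2(\bo\Omega_{11}\otimes\bo\Omega_{11})\bo B_2^T
=\bo\Sigma\otimes\bo\Sigma$.\hfill$\square$

\section{Discussion\label{sec:discussion}}

Equation (\ref{eq:split}) shows where the work is saved. A derivation through
$\bo\Omega$ must find the covariances of the uncentered products with one
another and with the counts, at every lag where they overlap, and then
differentiate the log-ratio map. Yet only one term of one block of $\bo\Omega$
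survives multiplication by $\bo B$. Centering removes all the others at the
outset. In our proof $\bo B$ and $\bo\Omega$ appear only after the limit has
been found, to confirm that it is the one Gervini stated.

The simpler form is also easier to use. If $\eta_1,\ldots,\eta_d$ are the
eigenvalues of $\bo\Sigma$, the limit in (\ref{eq:main}) has the law of
\[
\frac1{(\tr\bo\Gamma_0)^2}\sum_{j=1}^d\sum_{l=1}^d\eta_j\eta_lZ_{jl}^2,
\]
with independent standard normal $Z_{jl}$. Confidence bounds can therefore be
simulated from the eigenvalues of a $d\times d$ matrix, without forming one of
order $d+d^2$. Weighted chi-square limits of this kind are familiar for
functional time series (Kokoszka et al., 2017; Mestre et al., 2021).

Finally, Theorem \ref{thm:iid} shows that the limit of the numerator of
$\hat\rho_k$ does not depend on the Cox model. It holds for any i.i.d.\ point
processes whose bin counts have positive means and finite variances. The proof
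does use independence, and makes no claim about counts that are merely
uncorrelated.

\section{References}

\begin{description}
\item Anderson, T.W., and Walker, A.M. (1964). On the asymptotic distribution
of the autocorrelations of a sample from a linear stochastic process.
\emph{Annals of Mathematical Statistics} \textbf{35} 1296--1303.

\item Billingsley, P. (1961). The Lindeberg--L\'evy theorem for martingales.
\emph{Proceedings of the American Mathematical Society} \textbf{12} 788--792.

\item Chitturi, R.V. (1976). Distribution of multivariate white noise
autocorrelations. \emph{Journal of the American Statistical Association}
\textbf{71} 223--226.

\item Gervini, D. (2025). Autocorrelation functions for point-process time
series. arXiv:2504.08070.

\item Gervini, D., and Kopischke, S.A. (2026). Trend and seasonality
estimation for point-process time series. arXiv:2605.21884.

\item Hoeffding, W., and Robbins, H. (1948). The central limit theorem for
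dependent random variables. \emph{Duke Mathematical Journal} \textbf{15}
773--780.

\item Kokoszka, P., Rice, G., and Shang, H.L. (2017). Inference for the
autocovariance of a functional time series under conditional
heteroscedasticity. \emph{Journal of Multivariate Analysis} \textbf{162}
32--50.

\item Mestre, G., Portela, J., Rice, G., Mu\~noz San Roque, A., and Alonso, E.
(2021). Functional time series model identification and diagnosis by means of
auto- and partial autocorrelation analysis. \emph{Computational Statistics and
Data Analysis} \textbf{155} 107108.

\item M\o ller, J., and Waagepetersen, R.P. (2004). \emph{Statistical
Inference and Simulation for Spatial Point Processes}. Chapman and Hall/CRC,
Boca Raton.

\item Sarantsev, A. (2022). IID time series testing. arXiv:2203.10405.

\item Stein, C. (1972). A bound for the error in the normal approximation to
the distribution of a sum of dependent random variables. In \emph{Proceedings
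of the Sixth Berkeley Symposium on Mathematical Statistics and Probability},
vol.~2, pp.~583--602. University of California Press, Berkeley.

\item Tikhomirov, A.N. (1980). On the convergence rate in the central limit
theorem for weakly dependent random variables. \emph{Theory of Probability and
Its Applications} \textbf{25} 790--809.
\end{description}

\section*{Supplementary Material: proof of Theorem \ref{thm:consistency}}

Each entry of $\hat{\bo\nu}$ or $\hat{\bo C}_k$ is an average of a stationary
square-integrable sequence, namely
\[
V_t=Y_{tj}\qquad\text{or}\qquad
V_t=Y_{tj}Y_{t+k,l}-1_{\{k=0,\,j=l\}}Y_{tj}.
\]
Given the intensities, $V_t$ has mean $M_{tj}$ or $M_{tj}M_{t+k,l}$, so
$E(V_t)$ is $\nu_j$ or $C_{k,jl}$. In both cases the conditional mean has the
form $\int e^{H_t(x)}dx$ with $H$ Gaussian: take $H_t(s)=G_t(s)$ on $R_j$, or
$H_t(s,s')=G_t(s)+G_{t+k}(s')$ on $R_j\times R_l$.

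For $h>k$, the variables $V_t$ and $V_{t+h}$ are conditionally independent, so
their covariance is that of their conditional means. Also,
\[
|\cov\{H_t(x),H_{t+h}(x')\}|\le\delta_h:=4\sup_{r\ge h-k}\|\gamma_r\|_\infty.
\]
Jointly normal variables $A$ and $A'$ satisfy
$\cov(e^A,e^{A'})=E(e^A)E(e^{A'})\{e^{\cov(A,A')}-1\}$. Integrating this
identity over $x$ and $x'$ gives
\[
|\cov(V_t,V_{t+h})|\le\{E(V_1)\}^2(e^{\delta_h}-1),
\]
which tends to zero as $h\to\infty$ by A2. The variance of an average of $m$
consecutive terms is at most $2m^{-1}\sum_{h=0}^{m-1}|\cov(V_1,V_{1+h})|$, so
it also tends to zero. Hence $\hat{\bo\nu}\toP\bo\nu$ and
$\hat{\bo C}_k\toP\bo C_k$. These limits have positive entries, and the
convergence of $\hat{\bo\Gamma}_k$ and $\hat\rho_k$ follows by continuity. If
$\gamma_k\equiv0$, the same identity shows that $\Lambda_t(s)$ and
$\Lambda_{t+k}(s')$ are uncorrelated, so $\bo C_k=\bo\nu\bo\nu^T$ and
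$\bo\Gamma_k=\bo O$.\hfill$\square$

\end{document}
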